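# On the Identifiability of Multi-Lag Markov Switching Models: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The regimes of a switching time-series model can be interpreted only if the law of the data determines them. Balsells-Rodas et al. (2026a) proved that it does for Markov Switching Models (MSMs) of any lag whose transitions are Gaussian with analytic means and covariances. Their proof is a nested induction over products of densities that share variables. We prove the same theorem, under the same assumptions, in under a page. We take a shortest linear relation among trajectory densities, fix the past, and send the last observation to infinity along a ray, where one term outgrows the others. The only result quoted is the identity theorem for analytic functions. The proof uses neither measure theory nor any earlier theorem on mixtures. A variant gives the nonparametric version of the theorem under weaker assumptions, which allow regimes to coincide on sets of positive measure.

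## 1 Introduction

A latent variable model is identifiable when the distribution of its observations fixes its components, up to harmless symmetries such as relabelling. For finite mixtures this is a question of linear algebra: the component densities must be linearly independent (Yakowitz and Spragins, 1968).

A *Markov Switching Model* (MSM; Hamilton, 1989) generates each observation from the previous $M$, using a transition density chosen by a hidden regime. It is a finite mixture with one component for each path of regimes. The main theorem of Balsells-Rodas et al. (2026a, Section 4.1) concerns Gaussian transitions with analytic moments. It states that the number of regimes, the initial and transition densities, and the probabilities of all paths are identifiable.

We give a short, self-contained proof of that theorem. It rests on two observations. First, the last observation occurs in only one factor of a trajectory density, so everything else can be treated as a coefficient. Second, these coefficients are analytic, so a single choice of point keeps them nonzero and also separates the tails of the Gaussians.

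Section 2 reviews earlier proofs and credits the ideas we use, and Section 3 fixes notation. Section 4 states the theorem and a nonparametric extension. **The complete proof of the theorem is Appendix A.** Appendix B proves the extension, on which the theorem does not depend.

**Why a shorter proof matters.** The earlier proof suggests that higher lags are an obstacle in themselves. Ours shows that for analytic transitions the lag is irrelevant. It matters only when regimes can coincide on sets of positive measure, and Section 4.2 explains how.

## 2 Related Work

Our ingredients come from classical mixture theory. Teicher (1963) identified univariate normal mixtures by ordering the components according to the growth of their transforms and isolating the dominant one. Yakowitz and Spragins (1968) gave the linear independence criterion, and reduced multivariate normals to univariate ones by choosing a suitable direction. Teicher (1967) treated mixtures of product measures one factor at a time.

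Fixing the regressors and then quoting Gaussian mixture identifiability is a standard device for switching regressions; see, for example, Christiansen and Peters (2020). For linear Gaussian switching autoregressions, see Krishnamurthy and Rydén (1998), the discussion in Douc et al. (2004), and Ailliot and Pène (2015).

For nonlinear transitions, Balsells-Rodas et al. (2024) proved the case $M=1$. We take from them the view of an MSM as a mixture over paths and the use of analyticity to separate regimes. Balsells-Rodas et al. (2026a) reached general $M$ through eleven intermediate results. Their proof also quotes Gaussian mixture identifiability and the fact that analytic zero sets are null. Hulsman et al. (2026) build on these two papers to treat exponential families and instantaneous effects.

The shortest earlier route we know to part of the theorem is that of Balsells-Rodas et al. (2026b), for first-order models with constant diagonal covariances. They apply Gaussian mixture identifiability to the predictive density, and then show that the resulting history-dependent permutation is constant. This identifies the transitions. The switching law, which in their setting may depend on past observations, needs a second argument and further assumptions.

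**Positioning.** Our contribution is to arrange the classical ingredients so that the history and the direction are chosen together. This has three consequences.

- **One argument gives the whole theorem.** The number of regimes, the transitions and the path probabilities are obtained at once. There are no local permutations to match.
- **No result on mixtures is assumed.** Identifiability of Gaussian mixtures is a special case of the theorem. Here it is proved by the same lines as the general case, and no null sets appear.
- **Shared variables need no treatment.** There are no blocks of transitions, no partitions of the regimes and no cases modulo $M$.

## 3 Background

### 3.1 Markov Switching Models

Fix a dimension $m\ge1$ and a lag $M\ge1$. The observations are $z_t\in\mathbb R^m$, and the *history* at time $t>M$ is $h_t=(z_{t-M},\dots,z_{t-1})$. We are given initial densities $p_a(z_{1:M})$, $a\in\mathcal A$, and transition densities $p_b(z_t\mid h_t)$, $b\in\mathcal B$. Both index sets may be infinite.

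For $T\ge M$, a *path* is a tuple $w=(a,b_{M+1},\dots,b_T)\in\mathcal A\times\mathcal B^{T-M}$. Its *trajectory density*, of length $T$, is

$$
P_w(z_{1:T})=p_a(z_{1:M})\prod_{t=M+1}^{T}p_{b_t}(z_t\mid h_t).
$$

A *nontrivial combination* is a nonempty finite sum $\sum_w\gamma_wP_w$ over distinct paths, with all $\gamma_w$ real and nonzero.

An MSM of length $T>M$ is specified by finite sets $\mathcal A_0\subset\mathcal A$ and $\mathcal B_0\subset\mathcal B$, of sizes $K_0$ and $K$, and by weights $c_w>0$ that sum to one. Its density is

$$
p=\sum_{w\in\mathcal A_0\times\mathcal B_0^{T-M}}c_wP_w .
$$

The weights are otherwise arbitrary, so the regimes need not form a Markov chain.

### 3.2 Analytic Functions

The identity theorem says that a real-analytic function on $\mathbb R^d$ that vanishes on a nonempty open set vanishes everywhere (Krantz and Parks, 2002). An analytic function that is not identically zero is therefore nonzero on a dense open set. Finitely many dense open sets have a common point, which gives the following.

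**Fact 1.** *If finitely many real-analytic functions on $\mathbb R^d$ are each not identically zero, then there is a point at which all of them are nonzero.*

## 4 Identifiability Analysis

### 4.1 Identifiable Gaussian Markov Switching Models

We use the notion of identifiability of Balsells-Rodas et al. (2026a), with mixture components indexed directly by their paths.

**Definition 2.** The MSMs of length $T$ are *identifiable up to permutations* if the following holds whenever two of them, $(\mathcal A_0,\mathcal B_0,c)$ and $(\tilde{\mathcal A}_0,\tilde{\mathcal B}_0,\tilde c)$, have the same density on $\mathbb R^{mT}$. We have $K_0=\tilde K_0$ and $K=\tilde K$, so the numbers of paths agree. Moreover, each path $w$ of the first model has a counterpart $\tilde w$ in the second such that:

1. $c_w=\tilde c_{\tilde w}$;
2. $b_{t_1}=b_{t_2}$ implies $\tilde b_{t_1}=\tilde b_{t_2}$, for $M<t_1,t_2\le T$;
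3. $p_a=p_{\tilde a}$ everywhere;
4. $p_{b_t}=p_{\tilde b_t}$ everywhere, for $M<t\le T$.

The nonlinear Gaussian families are

$$
p_a(z_{1:M})=\mathcal N\big(z_{1:M}\mid\boldsymbol\mu(a),\boldsymbol\Sigma_1(a)\big),\qquad
p_b(z\mid h)=\mathcal N\big(z\mid\boldsymbol m(h,b),\boldsymbol\Sigma(h,b)\big),
\tag{1}
$$

where all covariance matrices are positive definite.

**Theorem 3 (Balsells-Rodas et al., 2026a).** *Suppose that the families (1) satisfy:*

- **(m1)** *Unique indexing. Distinct $a$ have distinct pairs $(\boldsymbol\mu(a),\boldsymbol\Sigma_1(a))$. For $b\ne b'$, the pairs $(\boldsymbol m(h,b),\boldsymbol\Sigma(h,b))$ and $(\boldsymbol m(h,b'),\boldsymbol\Sigma(h,b'))$ differ on a set of histories of positive measure.*
- **(m2)** *Analyticity. For each $b$, the maps $\boldsymbol m(\cdot,b)$ and $\boldsymbol\Sigma(\cdot,b)$ are real-analytic on $\mathbb R^{mM}$.*

*Then, for every $T>M$, the MSMs of length $T$ are identifiable up to permutations.*

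*Proof sketch.* Appendix A carries out three steps.

1. It is enough to show that no nontrivial combination vanishes identically.
2. Group a shortest vanishing combination by the last regime. This gives a sum of Gaussians in $z_T$ whose coefficients are nonzero analytic functions of the past.
3. Fact 1 supplies a past and a ray for $z_T$ along which one term dominates, so the sum cannot vanish.

**Remark 4.** The proof uses only that the densities in each family are distinct, positive and analytic, and that their logarithms are polynomials in the current variable. It therefore also covers higher-degree polynomials and transitions that depend on the entire past. It determines the weights of any finite mixture of trajectory densities, so zero weights and time-varying sets of regimes are allowed.

**Why the lag disappears.** The induction in Balsells-Rodas et al. (2026a) carries linear independence with a final block of variables restricted to a set of positive measure. That block has to match the history of the next factor, which forces transitions to be grouped $M$ at a time. Our induction carries only the statement that a function is not identically zero, and this singles out no variables.

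### 4.2 Identifiable Nonparametric Markov Switching Models

Now let the initial and transition densities be arbitrary jointly measurable functions. For a finite $\mathcal B_0\subset\mathcal B$, let $S(\mathcal B_0)$ be the set of histories $h$ at which the distributions $p_b(\cdot\mid h)$, $b\in\mathcal B_0$, are pairwise distinct. The trajectories whose histories all lie in this set form

$$
E_T(\mathcal B_0)=\{z_{1:T}: h_t\in S(\mathcal B_0)\text{ for all }M<t\le T\}.
$$

**Theorem 5 (Nonparametric MSMs).** *Assume:*

- **(n1)** *Initial densities with distinct indices are linearly independent on every set of positive measure.*
- **(n2)** *For every finite $\mathcal B_0$ and $h\in S(\mathcal B_0)$, the functions $p_b(\cdot\mid h)$, $b\in\mathcal B_0$, are linearly independent on every set of positive measure.*

*Then every nontrivial combination of length $T$ with transitions in $\mathcal B_0$ is nonzero almost everywhere on $E_T(\mathcal B_0)$. In particular, the MSMs of length $T>M$ are identifiable up to permutations if also:*

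- **(n3)** *$E_T(\mathcal B_0)$ has positive measure for every finite $\mathcal B_0\subset\mathcal B$.*

The proof is in Appendix B. There we also check that Theorem 5 contains the nonparametric theorem of Balsells-Rodas et al. (2026a), and that Gaussian families with (m1) satisfy (n1) and (n2).

**Overlapping regimes.** For $M>1$, the assumptions of that paper force $S(\mathcal B_0)$ to have full measure. Its ablation study, in which regimes coincide when $3\le\|h\|\le5$, suggests that this is not necessary.

Theorem 5 confirms the suggestion. Suppose that $S(\mathcal B_0)$ contains almost all of $V^M$, for some $V\subset\mathbb R^m$ of positive measure. Then $E_T(\mathcal B_0)$ contains almost all of $V^T$, and so has positive measure. For example, a Gaussian family satisfies (n3) if its moment functions are analytic and pairwise distinct on the ball $\|h\|<3$, whatever they do outside it.

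It is not enough, however, for $S(\mathcal B_0)$ itself to have positive measure.

**Example 6.** Let $m=1$, $M=2$ and $T=4$, with a single Gaussian initial density. Let $\phi(u,v)$ be a nonzero smooth function supported in $\{u<0<v\}$. Take two regimes $b=\pm1$, with $p_b(z\mid h)=\mathcal N(z\mid b\,\phi(h),1)$. Then (m1) holds.

The regimes differ at time 3 only if $z_2>0$, and at time 4 only if $z_2<0$. Hence

$$
(p_+-p_-)(z_3\mid z_1,z_2)\cdot(p_+-p_-)(z_4\mid z_2,z_3)\equiv0,
$$

which gives $P_{++}-P_{+-}-P_{-+}+P_{--}\equiv0$. The weights $c_{b_3b_4}=(1+\rho\,b_3b_4)/4$ thus define the same density for all $|\rho|<1$, and condition 1 of Definition 2 fails. In particular, "analytic" cannot be weakened to "smooth" in Theorem 3.

## 5 Conclusions

Identifiability of analytic Gaussian MSMs, for every lag, follows from one choice of point and one limit. Without analyticity, the same removal of the last observation works whenever the regimes stay separated along a set of trajectories of positive measure. We have not revisited the further results of Balsells-Rodas et al. (2026a) on switching dynamical systems, where the MSM is observed through an unknown map.

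## Appendix A. Proof of Theorem 3

### A.1 Reduction to linear independence

Suppose that no nontrivial combination vanishes identically, and let two MSMs have the same density. Extend both sets of weights by zero to all paths. Then $\sum_w(c_w-\tilde c_w)P_w\equiv0$, so $c=\tilde c$.

Comparing supports gives $\mathcal A_0\times\mathcal B_0^{T-M}=\tilde{\mathcal A}_0\times\tilde{\mathcal B}_0^{T-M}$. Since $T>M$, we get $\mathcal A_0=\tilde{\mathcal A}_0$ and $\mathcal B_0=\tilde{\mathcal B}_0$. Every requirement of Definition 2 now holds with $\tilde w=w$.

### A.2 Linear independence of the trajectory densities

By (m2) and $\det\boldsymbol\Sigma>0$, the densities (1) and their logarithms are jointly analytic in all their variables. Suppose that some nontrivial combination vanishes identically, and take one whose length $T\ge M$ is least.

**Group by the last regime.** If $T>M$, put $x=z_T$ and $y=z_{1:T-1}$. Collecting the paths that end in the same regime gives

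$$
\sum_{k=1}^{n}g_k(y)\,p_k(x\mid y)=0\qquad\text{for all }x,y,
\tag{2}
$$

where $p_1,\dots,p_n$ are the transitions of the $n\ge1$ last regimes that occur. Each $g_k$ is a nontrivial combination of length $T-1$. It is therefore analytic and, by minimality, not identically zero.

If $T=M$, the combination already has the form (2). In that case $x=z_{1:M}$, there is no $y$, the $p_k$ are initial densities, and the $g_k$ are nonzero constants.

**Choose a point.** Let

$$
q_k(x,y)=\log p_k(x\mid y)-\log p_k(0\mid y).
$$

This function is analytic, and it is a quadratic polynomial in $x$ for each $y$. Normalising $e^{q_k}$ in $x$ recovers $p_k$, so the $q_k$ are distinct functions by (m1). By Fact 1, we can fix a point $(x,y)$ at which every $g_k$ and every difference $q_k-q_l$, $k\ne l$, is nonzero.

**Follow the ray.** The polynomials $Q_k(\lambda)=q_k(\lambda x,y)$ all vanish at $\lambda=0$ and take distinct values at $\lambda=1$. Their pairwise differences are thus nonconstant, and tend to $+\infty$ or $-\infty$ as $\lambda\to\infty$. Relabel so that $Q_1$ is eventually the largest. Evaluating (2) at $(\lambda x,y)$ and dividing by $e^{Q_1(\lambda)}$ gives

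$$
0=\sum_{k=1}^{n}g_k(y)\,p_k(0\mid y)\,e^{Q_k(\lambda)-Q_1(\lambda)}
\;\xrightarrow[\lambda\to\infty]{}\;g_1(y)\,p_1(0\mid y)\ne0 .
$$

This contradiction proves Theorem 3. ∎

## Appendix B. Proof of Theorem 5

### B.1 Nonvanishing almost everywhere

Fix $\mathcal B_0$ and omit it from the notation. The set $S$ is measurable, because it is defined by the finitely many conditions $\int|p_b(x\mid h)-p_{b'}(x\mid h)|\,dx>0$.

We use induction on $T$. For $T=M$ we have $E_M=\mathbb R^{mM}$, and the claim is (n1).

For $T>M$, write the combination as $F(y,x)=\sum_kg_k(y)p_k(x\mid y)$, grouped as in (2). We have $E_T=D\times\mathbb R^m$, where $D=\{y\in E_{T-1}:h_T\in S\}$. By induction, $g_1(y)\ne0$ for almost every $y\in D$. For each such $y$, (n2) shows that $F(y,x)\ne0$ for almost every $x$. Fubini's theorem gives the claim.

Under (n3), it follows that no nontrivial combination vanishes identically, and Section A.1 applies. ∎

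### B.2 Families that satisfy the assumptions

**Gaussian families.** The case $T=M$ of Section A.2 shows that distinct Gaussian densities, in any dimension, are linearly independent. A linear combination of them with nonzero coefficients is thus an analytic function that is not identically zero. On a connected open set, any such function has a null zero set (Mityagin, 2015). This gives (n1) and (n2).

The same fact shows that moment functions that are analytic and distinct on a ball differ almost everywhere on it, as used in Section 4.2.

**The nonparametric families of Balsells-Rodas et al. (2026a, Appendix A).** Three of their assumptions suffice.

- Their (a3), applied to the initial family, is (n1).
- Their (b5) implies that, at a fixed history, linear dependence on a set of positive measure forces two of the densities to agree everywhere. This gives (n2). It also shows that two transitions with the same distribution at $h$ satisfy $p_b(x\mid h)=p_{b'}(x\mid h)$ for every $x$.
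- Their (b4) requires the transitions to be linearly independent on $\mathcal Z\times\mathcal Y'$ whenever both sets have positive measure and $\mathcal Y'$ lies in a fixed set of histories of full measure. By the previous point, two transitions can then have the same distribution only on a null set of histories.

Hence $S(\mathcal B_0)$ and $E_T(\mathcal B_0)$ have full measure. Theorem 5 then makes the trajectory densities linearly independent on every set of positive measure, which includes their conclusion. Their positivity and continuity assumptions are not needed.
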